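# Sharp Posterior Concentration for Simplex Factor Models With Many Variables

Claude

*Autonomous unpublished manuscript*

The simplex factor prior of Bhattacharya and Dunson (2012) charges every neighborhood of a given probability tensor once enough factors are allowed. We strengthen this support theorem to a finite-sample oracle inequality for the posterior. The inequality holds for every true tensor, and its constant depends on neither the number of variables $p$ nor the truncation level. The rate is governed by the largest value $\bar\alpha$ allowed for the Dirichlet concentration parameter. For binary tables generated by a fixed number of factors, at least two, and a truncation level of at least $p$, the worst-case squared Hellinger risk is $\max\{p,\min(\bar\alpha^4,p^2)\}/n$, capped at one, up to logarithmic factors. Thus the posterior adapts at nearly the minimax rate until $\bar\alpha$ reaches about $p^{1/4}$, and no further. Under the default unbounded hyperprior it can be inconsistent with $n=p^{2-\delta}$ subjects, even at tensors of polylogarithmic rank. Bounding the concentration parameter restores nearly the minimax rate at those same tensors.

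KEY WORDS: Adaptation; Contingency table; Mixed membership; Oracle inequality; Posterior contraction; Stick-breaking prior.

## 1. INTRODUCTION

A table that cross-classifies $n$ subjects by $p$ nominal variables typically has many more cells than observations, and low-rank factorizations are a standard way to make its probabilities estimable. Dunson and Xing (2009) used a Dirichlet process mixture of product multinomials. Bhattacharya and Dunson (2012) allowed each subject to divide its membership among several factors. Their Theorem 2.3 states that each $L_1$ neighborhood of each probability tensor has positive prior probability for some truncation level $k$, which yields consistency for a table of fixed size. The required $k$ depends on the unknown truth, so one takes $k$ large and relies on stick-breaking weights to suppress the surplus factors. The theorem does not say whether this works when $p$ is large.

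The closest rate result is that of Zhou et al. (2015) for a sparse PARAFAC prior. It allows $p$ to grow, but assumes a known and bounded rank, sparse components, and loadings bounded away from zero. For unknown rank they suggested a sieve based on the stick-breaking tail. Nguyen (2015) and Do et al. (2025) obtained rates for admixture models of exchangeable words with a fixed bound on the number of topics. Adaptation of mixture posteriors was studied by Shen, Tokdar, and Ghosal (2013), Ohn and Lin (2023), and Ascolani (2026), with components of fixed dimension. Chandra, Canale, and Dunson (2023) described degenerate clustering as $p\to\infty$ with $n$ fixed. Tang et al. (2026) studied frequentist estimation of low-rank probability tensors.

In growing dimension, an additional factor brings of order $p$ parameters, while its cost under the stick-breaking prior does not depend on $p$. For a truth with $r$ factors, the method of Ghosal, Ghosh, and van der Vaart (2000) with a stick-breaking sieve therefore gives a squared rate of about $rp^2/n$, whereas the parameter count suggests $rp/n$. Tempering the likelihood removes the need for a sieve (Bhattacharya, Pati, and Yang 2019), but changes the procedure.

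In this article, we determine when the ordinary posterior pays the extra factor $p$. If the concentration parameter is at most $p^{1/4}$, surplus factors can be detected from small groups of subjects without estimating their loadings, and the extra factor disappears. If it may reach $p^{1/2}$, many surplus factors can jointly imitate one true factor, and the whole loss occurs. Our upper and lower bounds agree up to logarithms throughout the range in between.

## 2. MODEL AND PRIOR SPECIFICATION

### 2.1 The Simplex Factor Model

Let $y_{ij}\in\{1,\ldots,d_j\}$, where $2\le d_j\le d$, $j=1,\ldots,p$, and $p\ge2$. Factor $h$ has a loading $\lambda_h=(\lambda_h^{(1)},\ldots,\lambda_h^{(p)})$, consisting of one probability vector per variable. Subjects are independent, with cell probabilities

$$
\pi_{c_1\ldots c_p}=E\prod_{j=1}^p\Big(\sum_{h=1}^k\eta_h\lambda^{(j)}_{hc_j}\Big),\qquad \eta\sim\mathrm{Diri}(\alpha\nu_1,\ldots,\alpha\nu_k).\tag{1}
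$$

Equivalently, variable $j$ is drawn from $\lambda^{(j)}_{z_j}$, where the labels follow a Pólya urn (Blackwell and MacQueen 1973). The label $z_1$ is drawn from $\nu$. For $j\ge2$, $z_j$ is a fresh draw from $\nu$ with probability $\alpha/(\alpha+j-1)$, and copies each earlier label with probability $1/(\alpha+j-1)$. The case $\alpha=0$ is the latent class model.

### 2.2 Prior Specification and Properties

Let the $\lambda_h^{(j)}$ be uniform on their simplices. Let $\nu_h=u_h\prod_{l<h}(1-u_l)$, with $u_1,\ldots,u_{k-1}$ uniform on $(0,1)$ and $u_k=1$. Let $\alpha$ have the gamma$(1,1)$ distribution conditioned on $\alpha\le\bar\alpha$, where $1\le\bar\alpha\le\infty$. These variables are independent, and $Q$ denotes the resulting prior. The choice $\bar\alpha=\infty$ is the default specification of Bhattacharya and Dunson (2012).

Let $\mathcal F_r$ be the set of tensors (1) with at most $r$ factors and $0\le\alpha\le\min(\bar\alpha,p)$. Its weights and loadings are unrestricted. It contains all probability tensors of nonnegative PARAFAC rank at most $r$, so every probability tensor belongs to some $\mathcal F_r$.

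Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We begin with an explicit version of the support theorem, obtained by a routine calculation. All proofs are in the Appendix.

*Proposition 2.1.* If $r\le k$, $\pi^*\in\mathcal F_r$, and $0<\epsilon<1$, then

$$
Q\{\pi\ge(1-\epsilon)\pi^*\text{ in every cell}\}\ge\exp\{-Crp\log(rp/\epsilon)\}.
$$

The event implies $\|\pi-\pi^*\|_1\le2\epsilon$. Bounding $\alpha$ therefore preserves large support.

## 3. POSTERIOR CONCENTRATION

### 3.1 An Oracle Inequality

Write $H^2(\pi,\pi')=\sum_x\{\pi(x)^{1/2}-\pi'(x)^{1/2}\}^2$, so that $H^2\le\|\pi-\pi'\|_1\le2H$, and write KL for the Kullback–Leibler divergence. For a sample $\mathbf y$ of size $n\ge3$ from $\pi^0$, define

$$
R_n(\pi^0)=E_{\pi^0}\int H^2(\pi,\pi^0)\,Q(d\pi\mid\mathbf y).
$$

The price of not knowing the number of factors is measured by

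$$
\kappa_r=\begin{cases}\max\{1,\min(p,\bar\alpha^4/p)\},&r\le p/2,\\ \min(p,\bar\alpha^2),&r>p/2.\end{cases}
$$

*Theorem 3.1.* For all $n,p,k,\bar\alpha$ and every probability tensor $\pi^0$,

$$
R_n(\pi^0)\le C(\log n)^3\min_{r\le k}\ \kappa_r\left\{\inf_{\pi^*\in\mathcal F_r}\mathrm{KL}(\pi^0\|\pi^*)+\frac{rp\log n}{n}\right\}.
$$

Increasing $k$ can only improve this bound. For bounded $\bar\alpha$, the risk on $\mathcal F_r$ is $O\{rp(\log n)^4/n\}$ simultaneously for all $r\le k$. When $r\le p/2$, the same holds for all $\bar\alpha\le p^{1/4}$. No separation, positivity, or identifiability condition is imposed. For $\bar\alpha=\infty$ the theorem returns the sieve rate $rp^2/n$, and we show next that the power of $p$ cannot be lowered.

### 3.2 Matching Lower Bounds

*Theorem 3.2.* (i) If $r\le2^{\lfloor p/2\rfloor}$, every estimator has worst-case squared Hellinger risk at least $c\min(1,rp/n)$ on $\mathcal F_r$. The same lower bound holds for $\sup_{\mathcal F_r}R_n$.

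(ii) If all variables are binary and $4\le p\le\min(n,k)$, then

$$
\sup_{\pi^0\in\mathcal F_2}R_n(\pi^0)\ge c\min\left\{1,\frac{\kappa_2\,p}{n(\log n)^{18}}\right\}.
$$

Part (i) is a standard benchmark. Part (ii) concerns this particular posterior, and together with Theorem 3.1 it identifies the exact exponent.

*Corollary 3.3.* Consider binary variables with $k\ge p\to\infty$. Fix $r\ge2$, $s\ge1$, and $a\in[0,\infty]$, and let $n=\lceil p^s\rceil$ and $\bar\alpha=p^a$. With $s^*=\max\{1,\min(4a,2)\}$,

$$
\sup_{\pi^0\in\mathcal F_r}R_n(\pi^0)=p^{-\max(s-s^*,0)+o(1)}.
$$

If $s<s^*$, the supremum stays bounded away from zero.

Since $\mathcal F_r$ depends on $\bar\alpha$, it is useful also to compare priors at a common truth.

*Corollary 3.4.* Consider binary variables with $k\ge p\to\infty$ and $n=\lceil p^s\rceil$, where $1<s<2$. There are tensors $\pi^0$ of nonnegative PARAFAC rank at most $(\log n)^8$ such that, for large $p$, $R_n(\pi^0)\ge c$ under the default prior, whereas $R_n(\pi^0)\le Cp(\log n)^{12}/n\to0$ whenever $1\le\bar\alpha\le p^{1/4}$.

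The fourth power of $\bar\alpha$ has an informal explanation. A subject who uses a rare factor gives it weight about $1/\alpha$. Two groups of $m$ subjects who share that factor have average responses whose inner product is shifted by about $p/\alpha^2$. The noise level in a search over all groups is about $(p/m)^{1/2}$. A surplus factor can thus affect about $\alpha^4/p$ subjects before it becomes visible. The prior can introduce nearly $p$ such factors for less than the cost of placing one loading at a prescribed location.

## 4. DISCUSSION

The prior concentration bound in Proposition 2.1 is the same for every $\bar\alpha$, yet the posterior rates differ by a factor as large as $p$. In high dimensions, prior concentration alone is therefore an unreliable guide to whether stick-breaking weights remove redundant factors. The restriction $\alpha\le p^{1/4}$ is easy to impose in the original sampler, since it only requires rejecting larger Metropolis proposals for $\alpha$.

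Several questions remain open. We have not optimized the logarithmic powers, and the constants depend on the number of categories. Theorem 3.2(ii) is proved for binary variables and $k\ge p$. We also do not claim that the dependence on growing $r$ is sharp when $\kappa_r$ is large.

## APPENDIX

Put $\ell=\log n$, and let $|\cdot|$ denote the Euclidean norm. We use three standard Dirichlet facts. If $\eta\sim\mathrm{Diri}(\alpha\nu)$, $V\sim\mathrm{beta}(1,\alpha)$ is independent of $\eta$, and $e_h$ is a coordinate vector, then

$$
E\{\eta_h\phi(\eta)\}=\nu_hE\phi(\eta^{(h)}),\qquad \eta^{(h)}=Ve_h+(1-V)\eta\sim\mathrm{Diri}(\alpha\nu+e_h);\tag{A.1}
$$

see Sethuraman (1994). If $R\sim\mathrm{beta}(a,b)$, and $Z=\sum_h\eta_hz_h$ with constants $|z_h|\le2$, then

$$
\mathrm{pr}\{(a+b)R>2a+2x\}\le e^{-x}\qquad(x>0),\tag{A.2}
$$

$$
Ee^{x\alpha(Z-EZ)}\le\exp\{x^2\alpha(\alpha+1)\mathrm{var}(Z)\}\qquad(|x|\le1/8).\tag{A.3}
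$$

To check these, write the Dirichlet vector as a gamma vector divided by its sum, which is independent of the ratio. Jensen's inequality gives $Ee^{(a+b)R/2}\le2^a$, and bounds the left side of (A.3) by $\prod_h\{1-x(z_h-EZ)\}^{-\alpha\nu_h}$. Then use $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$.

We also use the entropy inequalities

$$
E_Pf\le\mathrm{KL}(P\|P')+\log E_{P'}e^f,\qquad P(A)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log\{1/P'(A)\}}.\tag{A.4}
$$

### Proof of Proposition 2.1

Let stars denote parameters of $\pi^*$, with $u_r^*=1$, and set $\delta=\epsilon/\{p(r+2)\}$. For $h\le r$, require

$$
\lambda_h^{(j)}\ge(1-\delta)\lambda_h^{*(j)},\qquad u_h\ge(1-\delta)u_h^*,\qquad 1-u_h\ge(1-\delta)(1-u_h^*).
$$

The first condition has probability $\delta^{d_j-1}$, and the other two together have probability at least $\delta$. Also require $\alpha\in[\alpha^*,\alpha^*+\delta/2]$ if $\alpha^*\le1/2$, and $\alpha\in[\alpha^*-\delta/2,\alpha^*]$ otherwise. This has probability at least $e^{-p}\delta/2$.

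On these events $\nu_h\ge(1-\delta)^r\nu_h^*$, and each urn probability is at least $1-\delta$ times its starred value. Summing over urn paths gives $\pi\ge(1-\delta)^{p(r+2)}\pi^*\ge(1-\epsilon)\pi^*$. Multiplying the probabilities of the events proves the result. ∎

### Proof of Theorem 3.1

Fix $r\le k$ and $\pi^*\in\mathcal F_r$, and write $\kappa=\kappa_r$. Since $H^2\le2$, we may assume $rp\le n$.

Identify a response $y$ with its vector of category indicators. Then $|y|=\sqrt p$, $|\lambda_h|\le\sqrt p$, and $E(y\mid\eta)=\mu=\sum_h\eta_h\lambda_h$. Hoeffding's lemma gives

$$
E\{e^{\langle x,y-\mu\rangle}\mid\eta\}\le e^{|x|^2/4}.\tag{A.5}
$$

The next lemma supplies a test for surplus factors. Scanning over subsets is familiar from submatrix detection (Butucea and Ingster 2013). A *group* is a set of $m=\lceil C_1\kappa\ell\rceil$ subjects, where $C_1$ is a sufficiently large constant.

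*Lemma A.1.* Suppose $C_1\bar\alpha^2\ell\le p$. There are a set $\mathcal A$ of loadings and a rule that classifies an ordered pair of disjoint groups as *discordant* or not from its responses, with the following properties.

(i) $Q(\lambda_h\in\mathcal A)\le e^{-p}$.

(ii) Under $\pi^*$, a given pair is discordant with probability at most $n^{-3m}$.

(iii) Take any parameters with $\alpha\le\bar\alpha$ and $\lambda_h\notin\mathcal A$. Generate groups $G_0,G_0'$ from the model, and groups $G_1,G_1'$ with $\eta^{(h)}$ in place of $\eta$, all independently. Then one of the four pairs $(G_a,G'_{a'})$ is discordant with probability at least $1/8$.

*Proof.* Let $\mathcal K$ be the convex hull of the loadings of $\pi^*$. Let $\mathcal T$ be its linear span if $r\le p/2$, and $3\bar\alpha\,\mathrm{conv}(\mathcal K\cup-\mathcal K)$ otherwise. For a small constant $c_1$, set

$$
\mathcal A=\{\lambda:\mathrm{dist}(\lambda,\mathcal T)<c_1\sqrt p\}.
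$$

This set is covered by $(3/c_1)^{p/2}$ balls of radius $2c_1\sqrt p$. For $r\le p/2$, this is the volume bound applied to the ball of radius $\sqrt p$ in $\mathcal T$. For $r>p/2$, Maurey's sampling argument (Vershynin 2018, Theorem 0.0.2) puts each point of $\mathcal T$ within $c_1\sqrt p$ of an average of $J=\lceil9\bar\alpha^2/c_1^2\rceil$ vertices. There are at most $(2r)^J\le e^p$ such averages when $C_1$ is large.

The first entries of the $p$ blocks of $\lambda_h$ are independent, with densities at most $d$. Each covering ball therefore has prior probability at most $(9dc_1)^p$. Choosing $c_1$ small proves (i).

Let $\bar y_G$ and $\zeta_G$ be the averages of $y_i$ and $y_i-\mu_i$ over $G$. By (A.5) and a $1/2$-net of the unit sphere with at most $5^{dp}$ points,

$$
|\zeta_G|^2\le C(p/m+\ell)\quad\text{except with probability }n^{-4m}.\tag{A.6}
$$

For (iii), write $\omega=\alpha+1\le2\bar\alpha$ and $\bar\mu=\sum_l\nu_l\lambda_l$.

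*The case $r\le p/2$.* Let $P$ be the orthogonal projection onto $\mathcal T^\perp$. Call $(G,G')$ discordant if

$$
|\langle P\bar y_G,P\bar y_{G'}\rangle|>b,\qquad b=c_1^2p/(256\bar\alpha^2).
$$

Under $\pi^*$, $P\bar y_G=P\zeta_G$. Apply (A.6) to $G'$ and then (A.5) to $G$. Except with probability $2n^{-4m}$, the inner product is at most $C\{\ell(p/m+\ell)\}^{1/2}$ in absolute value. This is below $b$ for large $C_1$, because $m\ge C_1\bar\alpha^4\ell/p$ and $\ell\le p/(C_1\bar\alpha^2)$. This proves (ii).

For (iii), couple $G_1$ to $G_0$ through (A.1), and independently couple $G_1'$ to $G_0'$. This leaves the law of each pair $(G_a,G'_{a'})$ unchanged. Let $X_a$ be the average of $P\mu_i$ over $G_a$. Since $|P\lambda_h|\ge c_1\sqrt p$, at least one of

$$
X_0\qquad\text{and}\qquad\omega(X_1-X_0)=\frac1m\sum_{i\in G_0}\omega V_iP(\lambda_h-\mu_i)
$$

has a mean of norm at least $c_1\sqrt p/2$. Indeed, their means are $P\bar\mu$ and $P(\lambda_h-\bar\mu)$. Call that vector $U$, and let $U'$ be its primed copy. As $E(\omega V)^2\le2$, we have $E|U-EU|^2\le8p/m$. Hence $\langle U,U'\rangle\ge c_1^2p/8$ with probability at least $3/4$.

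This inner product is a linear combination of the four $\langle X_a,X'_{a'}\rangle$, with absolute coefficients summing to at most $16\bar\alpha^2$. For some fixed $(a,a')$, therefore, $|\langle X_a,X'_{a'}\rangle|\ge2b$ with probability at least $3/16$. Given the memberships, the observed inner product has mean $\langle X_a,X'_{a'}\rangle$ and variance at most $3p/m\le b^2/16$. Chebyshev's inequality proves (iii).

*The case $r>p/2$.* Here $m\ge C_1\bar\alpha^2$. Call $(G,G')$ discordant if $\mathrm{dist}(\bar y_G,\mathcal K)>b'$, where $b'=c_1\sqrt p/(8\bar\alpha)$. Then (ii) follows from (A.6).

For (iii), note that $\lambda_h=\omega E\bar y_{G_1}-\alpha E\bar y_{G_0}$ and $\omega+\alpha\le3\bar\alpha$. If both expectations were within $2b'$ of $\mathcal K$, then $\lambda_h$ would belong to $\mathcal A$. So one of them is farther away. Since $E|\bar y_{G_a}-E\bar y_{G_a}|^2\le p/m\le b'^2/2$, the corresponding pair is discordant with probability at least $1/2$. ∎

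By Proposition 2.1 with $\epsilon=1/n$, there is an integer $t_0$ with $rp\ell\le t_0\le Crp\ell$ such that, almost surely under $\pi^*$,

$$
\int\prod_{i=1}^n\frac{\pi(y_i)}{\pi^*(y_i)}\,Q(d\pi)\ge e^{-t_0}.\tag{A.7}
$$

We claim that, for every integer $t\ge t_0$,

$$
E_{\pi^*}Q\{H^2(\pi,\pi^*)>C\kappa t\ell^3/n\mid\mathbf y\}\le Ce^{-t}.\tag{A.8}
$$

By enlarging $C$, we may assume that $\kappa t\ell^3/n$ is below any prescribed positive constant.

*Step 1: a sieve.* Let $K=\min(k,6t)$. Call a factor $h\le K$ *aligned* if $\lambda_h\in\mathcal A$. If $C_1\bar\alpha^2\ell>p$, so that the lemma does not apply, call every factor $h\le K$ aligned. In that case $p\le C\kappa\ell^2$.

Set $s=\lceil4t/p\rceil$ when the lemma applies, and $s=K$ otherwise. In both cases $(s+1)p\ell\le C\kappa t\ell^3$. Let $\mathcal S$ be the event that $\sum_{h>K}\nu_h\le n^{-2}$ and at most $s$ factors are aligned. The first requirement fails with probability at most $n^22^{-6t}\le e^{-2t}$. The second can fail only when the lemma applies, and then with probability at most $(Ke^{-p})^s\le e^{-2t}$, since $K\le n$ and $p\ge2\ell$. Thus $Q(\mathcal S^c)\le2e^{-2t}$.

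*Step 2: testing the unaligned factors.* Suppose the lemma applies. Let $\phi_1$ reject if the sample contains $t$ mutually disjoint discordant pairs. Its type I error is at most $n^{2mt}n^{-3mt}\le e^{-t}$.

Fix an alternative. Let $W$ be its set of unaligned factors $h\le K$, and put $w=\sum_{h\in W}\nu_h$ and $\omega=\alpha+1$. We show that the type II error is at most $2e^{-2t}$ whenever

$$
\omega w\ge C_2mt\ell/n,\tag{A.9}
$$

for a large constant $C_2$. Put $R=\sum_{h\in W}\eta_h$ and $\bar R=\{2\alpha w+2+2\log(32m)\}/\omega$. By (A.2), $R>\bar R$ has probability at most $1/(32m)$ under the law of $\eta^{(h)}$, for each $h\in W$.

Independently give each of the first $\lfloor n/2\rfloor$ subjects at most one mark, choosing $h\in W$ with probability $\eta_h1(R\le\bar R)/\bar R$. By (A.1), the membership vector of a subject marked $h$ has the law of $\eta^{(h)}$ conditioned on $R\le\bar R$. A subject is marked with probability at least

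$$
w/(2\bar R)\ge c\min(1,\omega w/\ell).
$$

Under (A.9), Chernoff's inequality gives at least $2m(K+1000t)$ marked subjects, except with probability $e^{-2t}$. From them we can form $1000t$ disjoint sets, each containing $2m$ subjects with a common mark. Add to each set $2m$ unused subjects from the second half of the sample.

Given the marks, these sets are independent. Conditioning on $R\le\bar R$ changes the law of each by at most $1/16$ in total variation. By Lemma A.1(iii), each contains a discordant pair with probability at least $1/16$. Fewer than $t$ of them do so with probability at most $e^{-2t}$, as required.

*Step 3: the remaining alternatives.* Take parameters in $\mathcal S$ for which (A.9) fails. This covers all of $\mathcal S$ when the lemma does not apply, since then $w=0$. Replace the loadings of all factors in $W$ or beyond $K$ by one fixed loading. By the aggregation property of the Dirichlet distribution, the new tensor has at most $s+1$ factors.

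The expected number of fresh draws in the urn is at most $\min\{p,\omega(1+\log p)\}$. The replacement therefore changes the tensor in total variation by at most

$$
\omega(1+\log p)w+pn^{-2}\le C\kappa t\ell^3/n.
$$

Coupling two urns shows that the total variation distance between two tensors is at most

$$
p^2\left|\frac{\alpha}{\alpha+1}-\frac{\alpha'}{\alpha'+1}\right|+p\|\nu-\nu'\|_1+\sum_j\max_h\|\lambda_h^{(j)}-\lambda_h'^{(j)}\|_1.
$$

So the tensors with $s+1$ factors have a $1/n$-net of logarithmic size at most $C(s+1)p\ell$. Consequently, the present alternatives are covered by $\exp(C\kappa t\ell^3)$ Hellinger balls of squared radius $C\kappa t\ell^3/n$.

The Le Cam–Birgé theorem provides a test of $\pi^*$ against the ball of radius $H(\pi^*,\pi^1)/2$ about any $\pi^1$, with both errors at most $\exp\{-cnH^2(\pi^*,\pi^1)\}$ (Ghosal and van der Vaart 2017, Appendix D). Take the maximum of these tests over the covering balls that meet the event in (A.8). If the constant in that event is large enough, the resulting test $\phi_2$ has both errors at most $e^{-2t}$.

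By (A.7) and Fubini's theorem, the left side of (A.8) is at most the sum of the type I errors plus $e^{t_0}\{Q(\mathcal S^c)+2e^{-2t}\}$. This proves (A.8).

*Step 4: an arbitrary truth.* Draw $\mathbf y$ from $\pi^*$ and then $\pi$ from the posterior. By (A.8), the variable $T=nH^2(\pi,\pi^*)/(C\kappa\ell^3)$ satisfies $Ee^{T/2}\le Ce^{t_0/2}$. Drawing $\mathbf y$ from $\pi^0$ instead gives a joint law whose divergence from this one is $n\,\mathrm{KL}(\pi^0\|\pi^*)$. By (A.4),

$$
E_{\pi^0}T\le2n\,\mathrm{KL}(\pi^0\|\pi^*)+t_0+C.
$$

Finally, $H^2(\pi,\pi^0)\le2H^2(\pi,\pi^*)+2\,\mathrm{KL}(\pi^0\|\pi^*)$. Minimizing over $\pi^*$ and $r$ completes the proof. ∎

### Proof of Theorem 3.2

Code two levels of each variable as $\pm1$.

For (i), take $r$ equally likely latent classes, and let the first $\lfloor p/2\rfloor$ variables encode the class. In class $h$, give each remaining variable $j$ the mean $\sigma_{hj}\gamma$, where $\sigma_{hj}=\pm1$ and $\gamma^2=c\min(r/n,1/p)$. If two sign arrays differ in $D_h$ places in class $h$, their squared Hellinger distance is

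$$
\frac2r\sum_h\{1-(1-\gamma^2)^{D_h/2}\}\asymp\frac{\gamma^2}{r}\sum_hD_h.
$$

Assouad's lemma gives risk at least $cp\gamma^2$. This also applies to a posterior draw, which is a randomized estimator.

For (ii), we need to bound the divergence from a product law to a mixture. The usual second moment inequality controls the opposite direction. The following lemma adapts the quadratic replica coupling of Guerra and Toninelli (2002).

*Lemma A.2.* Let $P_a$ be the law of finitely many independent signs with means $a_e\in(-1,1)$. Let $f$ be a random vector with $|f_e|\le(1-|a_e|)/4$, and let $f'$ be an independent copy. Put $\langle f,f'\rangle_a=\sum_ef_ef_e'/(1-a_e^2)$. Then

$$
\mathrm{KL}(P_a\|E_fP_{a+f})\le4\Psi,\qquad\Psi=\log E\exp(4\langle f,f'\rangle_a).
$$

*Proof.* Draw $y$ from $P_a$ and put $\chi_e=(y_e-a_e)/(1-a_e^2)$. Let $S$ contain each index independently with probability $x\le1/2$. Define

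$$
L_S(f)=\prod_{e\in S}(1+2f_e\chi_e),\qquad Z_S=E_fL_S(f),\qquad D(x)=-E\log Z_S.
$$

Note that $|2f_e\chi_e|\le1/2$ and $D(0)=0$. At $x=1/2$, $E_SZ_S$ is the density of $E_fP_{a+f}$ relative to $P_a$. By Jensen's inequality, the required divergence is at most $D(1/2)$.

Let $\bar f=E_f\{fL_S(f)\}/Z_S$. For $e\notin S$, we have $Z_{S\cup\{e\}}/Z_S=1+2\bar f_e\chi_e$, and $\bar f$ does not depend on $y_e$. Differentiating in $x$ gives

$$
D'(x)=-\frac1{1-x}E\sum_{e\notin S}\log(1+2\bar f_e\chi_e)\le\frac{4E\langle\bar f,\bar f\rangle_a}{1-x}.
$$

Jensen's inequality, applied to two independent draws from the law of $f$ tilted by $L_S$, yields

$$
4(1-x)\langle\bar f,\bar f\rangle_a\le\log E_{f,f'}\{e^{4(1-x)\langle f,f'\rangle_a}L_S(f)L_S(f')\}-2\log Z_S.
$$

Moreover,

$$
E_{S,y}\{L_S(f)L_S(f')\}=\prod_e\Big(1+\frac{4xf_ef_e'}{1-a_e^2}\Big)\le e^{4x\langle f,f'\rangle_a}.
$$

Taking expectations and using Jensen's inequality again gives $D'\le(\Psi+2D)/(1-x)^2$. Hence $\Psi+2D(1/2)\le e^2\Psi$, which proves the lemma. ∎

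Put $\alpha_0=\min(\bar\alpha,\sqrt p/\ell^2)$. If $n$ is bounded or $\alpha_0^4<p\ell^8$, then $\kappa_2\le C\ell^{16}$ and (ii) follows from (i). Assume henceforth that $n$ is large and $\alpha_0^4\ge p\ell^8$. In particular, $p\ge\ell^{16}$. All limits below are uniform under these conditions.

For a small absolute constant $\rho_0$, set

$$
\rho=\min\{\rho_0,\alpha_0^4/(n\ell^{10})\}\ge1/n.
$$

Since $\alpha_0^4\ge\kappa_2p/\ell^8$, it suffices to find $\pi^0\in\mathcal F_2$ with $R_n(\pi^0)\ge c\rho$. As in Castillo (2008), we show that a neighborhood of the truth has too little prior mass to receive posterior mass.

*Step 1: a family of truths.* Represent loading $h$ by its mean vector $g_h$, which is uniform on $[-1,1]^p$ under the prior. Write $v=g_1$, $w=1-\nu_1$, $K=p/\ell^3$, and $J=\lceil K\ell\rceil$. Let $\mathcal B$ be the following event for $\psi=(\alpha,\nu,v)$:

$$
\begin{gathered}
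\alpha\in[\alpha_0/2,\alpha_0],\qquad\alpha w\in[\rho,2\rho],\qquad u_2,\ldots,u_{J+1}\in[1/K,2/K],\\
\max_j|v_j|\le1-1/\ell,\qquad|v|^2\ge p/4.
\end{gathered}
$$

Then

$$
-\log Q(\mathcal B)\le C(\alpha_0+\ell+J\ell+p/\ell)=o(p).
$$

On $\mathcal B$, we have $\nu_h\le2w/K$ for all $h\ge2$, and $\sum_{h>J+1}\nu_h\le w/K$.

For $\psi\in\mathcal B$, let $\pi^\psi\in\mathcal F_2$ have concentration $\alpha$, weights $(1-w,w)$, and mean vectors $v$ and $0$. Under $\pi^\psi$, a subject draws $\xi\sim\mathrm{beta}(\alpha w,\alpha-\alpha w)$ and then independent signs with means $(1-\xi)v_j$. We have

$$
\mathrm{pr}(\xi>\sqrt\rho/\alpha_0)\le4\sqrt\rho,\qquad\mathrm{pr}(\xi\ge1/\alpha_0)\ge c\rho.\tag{A.10}
$$

The first bound is Markov's inequality. The second holds because the beta density is at least $c\rho\alpha$ on $[1/\alpha,2/\alpha]$.

*Step 2: regular parameters are far from every $\pi^\psi$.* Let $K_1=\lfloor c_2p\rfloor$, with $c_2$ small. Call a parameter *regular* if $\sum_{h>K_1}\nu_h\le n^{-4}$ and the matrix $(g_1,\ldots,g_{K_1})$ has smallest singular value at least $\sqrt p/4$.

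Under the prior, that singular value is at least $\{\sqrt p-C(\sqrt{K_1}+x)\}/\sqrt3$ with probability at least $1-2e^{-x^2}$ (Vershynin 2018, Theorem 4.6.1). The weight condition fails with probability at most $n^42^{-K_1}$. The set $\mathcal E$ of irregular parameters therefore satisfies

$$
Q(\mathcal E)\le e^{-cp}.\tag{A.11}
$$

We claim that, for a small constant $\delta>0$, every regular parameter has

$$
H^2(\pi,\pi^\psi)>\delta\rho\qquad\text{for all }\psi\in\mathcal B.\tag{A.12}
$$

Suppose not. In the rest of this step, $\alpha,\nu,g_h,\eta$ refer to the regular parameter, while $v,\xi$ refer to $\pi^\psi$. Move the weight beyond $K_1$ to the first factor. This changes $\pi$ by at most $n^{-3}$ in total variation, so now $H^2(\pi,\pi^\psi)\le2\delta\rho$. For every event $A$, it follows that $\pi(A)\le2\pi^\psi(A)+4\delta\rho$, and likewise with the two laws exchanged.

Choose dual vectors $g_h^*$ with $\langle g_h^*,g_l\rangle=1(h=l)$ and $|g_h^*|\le4/\sqrt p$. By Hoeffding's inequality, there is $\tau=C(\ell/p)^{1/2}$ such that any product law with mean $\mu$ satisfies, with probability at least $1-n^{-2}$,

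$$
\max_h|\langle y-\mu,g_h^*\rangle|\le\tau,\qquad|\langle y-\mu,v\rangle|/|v|^2\le\tau.\tag{A.13}
$$

Note that $\alpha_0\tau\le C\ell^{-3/2}$. Put $z_h=\langle g_h,v\rangle/|v|^2\in[-2,2]$ and $Z=\sum_h\eta_hz_h$. The statistic $\langle y,v\rangle/|v|^2$ estimates $Z$ under $\pi$, and $1-\xi$ under $\pi^\psi$. Thus (A.10) and (A.13) give, for small $\delta$,

$$
\mathrm{pr}(|Z-1|>\sqrt\rho/\alpha_0+2\tau)\le C\sqrt\rho,\qquad
\mathrm{pr}(|Z-1|\ge1/\alpha_0-2\tau)\ge c\rho.\tag{A.14}
$$

First suppose $\alpha\tau\ge1/96$. Let $\sigma=\max[\{E(Z-1)^2\}^{1/2},1/\alpha]$. By (A.3), $E\exp\{|Z-1|/(8\sigma)\}\le C$. If $\sigma>1/\alpha$, the Paley–Zygmund inequality gives $\mathrm{pr}(|Z-1|\ge\sigma/2)\ge c$. For small $\rho_0$, the first part of (A.14) then implies $\sigma\le C(\sqrt\rho/\alpha_0+\tau)$. This bound also holds if $\sigma=1/\alpha$. Hence the second probability in (A.14) is at most

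$$
C\exp\{-c/(\sqrt\rho+\ell^{-3/2})\}.
$$

As $1/n\le\rho\le\rho_0$, this contradicts (A.14) for small $\rho_0$ and large $n$.

Now suppose $\alpha\tau<1/96$. Let $h_0$ maximize $|\langle v,g_h^*\rangle|$, and choose $b_h\in[-1,1]$ with $\langle v,g_h^*-b_hg_{h_0}^*\rangle=0$. Applying (A.13) under both laws shows that the event

$$
F=\{|\eta_h-b_h\eta_{h_0}|\le4\tau\text{ for all }h\ne h_0\}
$$

has $\mathrm{pr}(F^c)\le\epsilon$, where $\epsilon=5\delta\rho\le1/8$.

For $h\ne h_0$, the event $\eta^{(h)}\in F$ requires $|1-(1-V)(1-x)|\le4\tau$, where $x=\eta_h-b_h\eta_{h_0}\in[-1,1]$. Given $\eta$, this confines $V$ to a subinterval of $[0,2/3]$ of length at most $16\tau$. The density of $V$ there is at most $3\alpha$. With $R=1-\eta_{h_0}$ and $q=ER$, summing (A.1) over $h\ne h_0$ gives

$$
E(R1_F)\le48\alpha\tau q\le q/2.
$$

By the Cauchy–Schwarz inequality,

$$
q^2/4\le\{E(R1_{F^c})\}^2\le\epsilon ER^2=\epsilon q(\alpha q+1)/(\alpha+1).
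$$

Therefore $(\alpha+1)q\le8\epsilon$, and $\mathrm{pr}(R>\tau)\le\epsilon+48\alpha q\le385\epsilon$. So $Z$ lies within $4\tau$ of the constant $z_{h_0}$ except with probability $C\delta\rho$. Since $(1-\sqrt\rho)/\alpha_0>12\tau$, this contradicts (A.14) for small $\delta$. This proves (A.12).

*Step 3: surplus factors imitate the second true factor.* Fix $\psi\in\mathcal B$, and put

$$
\bar\xi=12\ell/\alpha_0,\qquad X=n\rho\ell/\alpha_0,\qquad Y=(32p\ell^2\bar\xi^3)^{-1}.
$$

Our choices imply

$$
X\le KY/12,\qquad c\ell^2\le Y/\bar\xi=o(p),\qquad\ell\bar\xi Y=o(1),\qquad\ell\bar\xi=o(1).\tag{A.15}
$$

By (A.2) and Markov's inequality, the event $\mathcal G=\{\max_i\xi_i\le\bar\xi,\ \sum_i\xi_i\le X\}$ has probability $1-o(1)$. Fix $(\xi_i)\in\mathcal G$. The conditional law of the sample under $\pi^\psi$ is $P_a$, with $a_{ij}=(1-\xi_i)v_j$.

In the full Bayesian model, given $\psi$, the variables $1-\eta_{i1}$ have the same law as the $\xi_i$. Conditional on their taking the same values, the sample has law $M=E_fP_{a+f}$, where

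$$
f_{ij}=\sum_{h\ge2}\eta_{ih}g_{hj}.
$$

We show that $\mathrm{KL}(P_a\|M)=o(p)$. The second moment calculation is similar in kind to those used for clustering by Banks et al. (2018).

From now on, $\eta_i$ omits its first coordinate. These vectors are independent, their entries sum to $\xi_i$, and $E\eta_{ih}\le2\xi_i/K$. Let $\mathcal H$ be the event that $\sum_i\eta_{ih}\le Y$ for every $h\ge2$. Combine the factors beyond $J+1$ into one column. Each of the resulting $J+1$ column sums has independent terms in $[0,\bar\xi]$ and mean at most $2X/K\le Y/6$. Chernoff's inequality gives

$$
\mathrm{pr}(\mathcal H^c)\le(J+1)2^{-Y/\bar\xi}\le1/2.
$$

Thus $M$ dominates one half of the mixture conditioned on $\mathcal H$. Since $|f_{ij}|\le\bar\xi$ and $1-|a_{ij}|\ge1/\ell$, Lemma A.2 gives $\mathrm{KL}(P_a\|M)\le\log2+4\Psi$, with $\Psi$ computed for the conditioned mixture.

For two independent copies, put $A=\sum_i\eta_i\eta_i'^{\mathrm T}$. Then

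$$
\langle f,f'\rangle_a=\sum_jg_{\cdot j}^{\mathrm T}A_jg'_{\cdot j},
$$

where $0\le A_j\le\ell A$ entrywise. On $\mathcal H$ for both copies, all row and column sums of $A$ are at most $\bar\xi Y$. Hence $A_j$ has operator norm $o(1)$.

The moment generating function of a uniform variable on $[-1,1]$ is bounded by that of a standard normal variable. Applying this comparison to each copy gives

$$
E_{g,g'}\exp(4g_{\cdot j}^{\mathrm T}A_jg'_{\cdot j})\le\det(I-16A_j^{\mathrm T}A_j)^{-1/2}\le\exp(16\ell^2\|A\|_F^2).
$$

Consequently,

$$
e^\Psi\le2\sup_{\eta'\in\mathcal H}E_\eta\exp(16p\ell^2\|A\|_F^2),
$$

where $\eta$ is no longer conditioned on $\mathcal H$.

Fix $\eta'\in\mathcal H$ and put $B_{il}=\langle\eta_i',\eta_l'\rangle$, so that $\sum_lB_{il}\le\xi_iY$. Write $\|A\|_F^2=\sum_i\Delta_i$, where

$$
\Delta_i=B_{ii}|\eta_i|^2+2\sum_{l<i}B_{il}\langle\eta_i,\eta_l\rangle.
$$

Then

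$$
0\le\Delta_i\le2\bar\xi^3Y,\qquad E(\Delta_i\mid\eta_1,\ldots,\eta_{i-1})\le\xi_i(\bar\xi^3+4\bar\xi^2Y/K).
$$

In particular, $16p\ell^2\Delta_i\le1$. Using $e^x\le1+2x$ on $[0,1]$ and conditioning successively, we obtain

$$
\Psi\le\log2+32p\ell^2X(\bar\xi^3+4\bar\xi^2Y/K)\le\log2+K+Y/\bar\xi=o(p),
$$

by (A.15). This proves $\mathrm{KL}(P_a\|M)=o(p)$.

*Step 4: conclusion.* Average $P_a$ and $M$ over the prior law of $(\psi,\xi_1,\ldots,\xi_n)$ conditioned on $\mathcal B\cap\mathcal G$, obtaining $\bar P$ and $\bar M$. By convexity, $\mathrm{KL}(\bar P\|\bar M)=o(p)$. If $M_Q$ is the prior predictive law of the sample, then $\bar M\le e^{o(p)}M_Q$. Hence $\mathrm{KL}(\bar P\|M_Q)=o(p)$.

A posterior draw based on a sample from $M_Q$ has law $Q$. By (A.4) and (A.11),

$$
E_{\bar P}Q(\mathcal E\mid\mathbf y)\le\frac{o(p)+\log2}{cp}=o(1).
$$

Removing the conditioning on $\mathcal G$ changes this expectation by $o(1)$. So some $\psi\in\mathcal B$ satisfies $E_{\pi^\psi}Q(\mathcal E\mid\mathbf y)=o(1)$. By (A.12), $R_n(\pi^\psi)\ge\delta\rho/2$. ∎

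### Proof of Corollaries 3.3 and 3.4

Corollary 3.3 follows from the two theorems, since $\mathcal F_2\subset\mathcal F_r$ and $\kappa_rp=p^{s^*}$ for large $p$.

For Corollary 3.4, take the tensor $\pi^\psi$ just constructed with $\bar\alpha=\infty$. For large $p$, we have $\alpha_0=\sqrt p/\ell^2$ and $\rho=\rho_0$. Condition the law of $\xi$ on $[0,\bar\xi]$, which by (A.2) removes probability at most $n^{-2}$. By Carathéodory's theorem, the conditioned law has the same first $r-1$ moments as some law on $[0,\bar\xi]$ with at most $r=\lfloor\ell^8\rfloor$ atoms. Let $\pi^0$ be the latent class tensor obtained by drawing $\xi$ from this discrete law.

The density of $P_{(1-\xi)v}$ relative to $P_v$ is $\prod_j(1-\xi v_j\chi_j)$, where $\chi_j=(y_j-v_j)/(1-v_j^2)$. By orthogonality, its coefficient of $\xi^q$ has squared $L_2(P_v)$ norm at most $(p\ell)^q/q!$. Since $p\ell\bar\xi^2=144\ell^7$,

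$$
\|\pi^0-\pi^\psi\|_1\le2n^{-2}+\sum_{q\ge r}\left\{\frac{(144\ell^7)^q}{q!}\right\}^{1/2}\le3n^{-2}
$$

for large $n$. The two sample laws therefore differ by $O(1/n)$ in total variation. Under the default prior, $R_n(\pi^0)=R_n(\pi^\psi)+o(1)\ge c$.

If instead $1\le\bar\alpha\le p^{1/4}$, then $\pi^0\in\mathcal F_r$, $r\le p/2$, and $\kappa_r=1$. Theorem 3.1 gives $R_n(\pi^0)\le Cp\ell^{12}/n$. ∎
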